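\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Om}{\varOmega}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\At}{\mathit{At}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{A Direct Proof of the Set Representation of Coherent Sets of Gambles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Set Representation of Coherent Sets of Gambles}
\institute{}
\maketitle

\begin{abstract}
Kohlas, Casanova and Zaffalon showed that the information algebra of coherent
sets of gambles embeds into a \emph{set algebra} built on its \emph{atoms},
and that it contains the set algebra of subsets of the possibility space. We
give a short proof of both embeddings, for any non-empty possibility space and
under the usual requirement that each piece of information has a support. It
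uses only the coherence axioms and Zorn's lemma, and yields the axioms of an
information algebra as a consequence. Joins of questions are preserved when
they are computed among the induced partitions of atoms, which is what the
original argument establishes. A three-point example shows that they cannot in
general be computed as common refinements.
\end{abstract}

\section{Introduction and Overview}

Following work of Miranda and Zaffalon on compatibility \cite{MZ}, Casanova,
Kohlas and Zaffalon organised coherent sets of gambles into an information
algebra \cite{K03}, first on product spaces \cite{CKZ} and then on general
ones \cite{KCZgen}. Such an algebra has two operations: \emph{combination}
pools information, and \emph{extraction} keeps the part that bears on a given
question. In a \emph{set algebra} they are intersection and saturation by a
partition. The main theorem of \cite{KCZ} says that sending a coherent set to
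the collection of its maximal coherent supersets, or \emph{atoms}, is an
embedding into a set algebra. The same paper embeds the subsets of the
possibility space into the algebra of coherent sets.

The proof in \cite{KCZ} rests on a good deal of earlier theory. It uses the
information algebra axioms for coherent sets, their consequences for
conditionally independent questions, the distributivity of extraction over
intersections, and the theory of local atoms
\cite[Theorems 12, 13, 16--18, Lemma 15]{KCZgen}. The abstract representation
theorems of Kohlas \cite{K18} and of Kohlas and Schmid \cite{KS} likewise apply
only after extraction has been shown to be an existential
quantifier.\footnote{Comparisons and theorem numbers refer to the arXiv
versions. We have not had access to the text of the later journal article
\cite{CKZext}.}

Here two elementary lemmas replace all of this: a closed formula for
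extraction, and a criterion for a coherent set and a cone to lie in a common
atom. Each gives one of the two embeddings on pieces of information. Together
the embeddings show that conditional independence is the same relation on
possible worlds and on atoms, and the statements about order and joins follow
from a special case. In this way we obtain Theorems 2, 4 and 5 of \cite{KCZ}
and the resulting embedding theorem, without assuming any result from the
works just cited.

One point in the statement needs care. The text of \cite[Section 5]{KCZ}
describes the join of two induced partitions of atoms as their common
refinement. With that reading preservation of joins is false
(Example~\ref{ex:join}). The argument given there, by order isomorphism,
concerns least upper bounds \emph{within the family of induced partitions},
and this is the statement proved here.

Several ingredients are borrowed. The maps are those of \cite{KCZ}. Blockwise
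infima and suprema occur inside the proofs of \cite[Theorem 4]{KCZ} and
\cite[Theorem 1]{CKZ}. Lemma~\ref{le:cone} is the standard extension argument
for cones, and Corollary~\ref{co:atoms} is known from \cite{CQ}. The atom
chosen in Theorem~\ref{th:atoms} is the one chosen in \cite[Theorem 5]{KCZ}, a
device familiar from algebraic logic \cite{H}, and the measurability remark
that makes it available appears in the proof of \cite[Theorem 1]{CKZ}. Reading
properties of an algebra off its set representation is the approach of
\cite{K18}. Our contribution is the shorter route and the example.

Sections~\ref{sec:des} and~\ref{sec:que} fix the notation.
Sections~\ref{sec:ext} and~\ref{sec:at} contain the two lemmas,
Section~\ref{sec:hom} defines information algebras and embeddings, and
Section~\ref{sec:set} proves the theorems.

\section{Desirability}\label{sec:des}

Let $\Om$ be a non-empty set. Write $\LL$ for the space of \emph{gambles}, the
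bounded real functions on $\Om$, and $\LL^+$ for the set of gambles $f\ge0$
with $f\ne0$. The indicator of $S\subseteq\Om$ is $\ind_S$. By a \emph{cone}
we mean a possibly empty subset of $\LL$ closed under sums and under
multiplication by scalars $\lambda>0$.

\begin{definition}[\textbf{Coherence} \cite{W}]
A set $\DD\subseteq\LL$ is \emph{coherent} if it is a cone,
$\LL^+\subseteq\DD$ and $0\notin\DD$.
\end{definition}

Let $\Phi$ consist of the coherent sets and $\LL$ itself. Each $\DD\in\Phi$ is
\emph{upward closed}: $f\ge g\in\DD$ implies $f\in\DD$, because
$f-g\in\LL^+\cup\{0\}$. Since $\Phi$ is closed under intersections, each
$\KK\subseteq\LL$ is contained in a least member $\CC(\KK)$ of $\Phi$.

\section{Structure of Questions}\label{sec:que}

A \emph{question} $x$ is a partition of $\Om$, with equivalence relation
$\equiv_x$ and blocks $[\omega]_x$. We write $x\le y$ if $y$ refines $x$, so
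that the join $x\vee y$ has the blocks $[\omega]_x\cap[\omega]_y$. The
\emph{saturation} $\sigma_x(S)$ of $S\subseteq\Om$ is the union of the blocks
of $x$ that meet $S$. Saturation commutes with unions.

\begin{definition}[\textbf{Conditional independence}]\label{de:ci}
We write $x\bot y\vert z$ if, whenever a block of $x$ and a block of $y$ meet
the same block of $z$, they meet each other inside it; that is, if
\[
\omega\equiv_z\omega'\ \Longrightarrow\
[\omega]_x\cap[\omega']_y\cap[\omega]_z\ne\emptyset .
\]
\end{definition}

For $\omega\equiv_z\omega'$ this intersection equals
$[\omega]_{x\vee z}\cap[\omega']_{y\vee z}$, and for
$\omega\not\equiv_z\omega'$ the latter set is empty. Hence
\begin{equation}\label{eq:ci}
x\bot y\vert z\iff\sigma_{y\vee z}\circ\sigma_{x\vee z}=\sigma_z .
\end{equation}
The definition also shows that order is a special case of independence (see
\cite[Theorem 2.7]{K17}):
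\begin{equation}\label{eq:order}
x\le y\iff x\bot x\vert y .
\end{equation}
All of this applies to partitions of any set.

Let $\LL_x$ be the linear space of \emph{$x$-measurable} gambles, those
constant on each block of $x$. Clearly $x\le y$ implies
$\LL_x\subseteq\LL_y$. For $f\in\LL$ define
$f_x(\omega):=\inf_{[\omega]_x}f$. Then $f\ge f_x\in\LL_x$, with equality when
$f\in\LL_x$, and
\begin{equation}\label{eq:inf}
\inf_S f_x=\inf_{\sigma_x(S)}f\qquad\text{for all }S\subseteq\Om ,
\end{equation}
where an infimum over the empty set is $+\infty$.

\section{Combination and Extraction of Coherent Sets}\label{sec:ext}

The operations on $\Phi$, as defined in \cite{KCZgen}, are:
\begin{enumerate}
\item Combination: $\DD_1\cdot\DD_2:=\CC(\DD_1\cup\DD_2)$, with null element
$\LL$ and unit $\LL^+$;
\item Extraction: $\epsilon_x(\DD):=\CC(\DD\cap\LL_x)$.
\end{enumerate}
The first lemma removes the closure operator from extraction.

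\begin{lemma}\label{le:formula}
For every $\DD\in\Phi$ and every question $x$,
\[
\epsilon_x(\DD)=\LL^+\cup\{f\in\LL: f_x\in\DD\}.
\]
\end{lemma}

\begin{proof}
Call the right-hand side $\DD'$. If $f_x\in\DD$, then
$f\ge f_x\in\DD\cap\LL_x$. Hence
$\DD\cap\LL_x\subseteq\DD'\subseteq\epsilon_x(\DD)$, and it suffices to show
that $\DD'\in\Phi$. If $\DD=\LL$, then $\DD'=\LL$. Otherwise $0\notin\DD'$,
and $\DD'$ is a cone: we have $(\lambda f)_x=\lambda f_x$ for $\lambda>0$, and
$(f+g)_x\ge f_x+g_x\in\DD$ whenever $f_x\in\DD$ and $g\in\DD'$. \qed
\end{proof}

\section{Atoms and Maximal Coherent Sets}\label{sec:at}

An \emph{atom} is a coherent set that is maximal under inclusion. Let
$\At(\Phi)$ be the set of atoms and, for any $\KK\subseteq\LL$, let $\At(\KK)$
be the set of atoms containing $\KK$. Since atoms belong to $\Phi$,
\begin{equation}\label{eq:closure}
\At(\CC(\KK))=\At(\KK).
\end{equation}

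\begin{lemma}\label{le:cone}
Let $\DD$ be coherent, and let $\KK$ be a cone with $0\notin\KK$ and
$\DD\cap(-\KK)=\emptyset$. Then some atom contains $\DD\cup\KK$.
\end{lemma}

\begin{proof}
The cone $\DD\cup\KK\cup(\DD+\KK)$ contains $\LL^+$ and omits $0$, so it is
coherent. The union of a non-empty chain of coherent sets is coherent, so
Zorn's lemma applies. \qed
\end{proof}

\begin{corollary}\label{co:atoms}
An atom contains $f$ or $-f$ for every gamble $f\ne0$. Moreover
$\DD=\bigcap\At(\DD)$ for every $\DD\in\Phi$, the empty intersection being
$\LL$.
\end{corollary}

\begin{proof}
Let $\DD$ be coherent and $0\ne f\notin\DD$. Lemma~\ref{le:cone} with
$\KK=\{-\lambda f:\lambda>0\}$ gives an atom above $\DD$ that contains $-f$,
and therefore omits $f$. When $\DD$ is an atom, this is the first claim. The
second follows as well, since $\KK=\emptyset$ gives an atom above $\DD$, which
omits $0$, and since $\At(\LL)=\emptyset$. \qed
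\end{proof}

For atoms $M,M'$ write $M\equiv_xM'$ if $M\cap\LL_x=M'\cap\LL_x$. This defines
a partition $\At_x$ of $\At(\Phi)$, with blocks $[M]_x$ and saturation
operator $\hs_x$. Each atom contains exactly one gamble from each pair
$\{f,-f\}$ with $0\ne f\in\LL_x$. So one inclusion is
enough:\footnote{By \eqref{eq:closure} and \eqref{eq:equiv},
$[M]_x=\At(\epsilon_x(M))$. Thus $\At_x$ is the partition used in \cite{KCZ}.}
\begin{equation}\label{eq:equiv}
M\equiv_xM'\iff M\cap\LL_x\subseteq M'.
\end{equation}

\section{Information Algebras and Embeddings}\label{sec:hom}

The following notions are those of \cite[Sections 4 and 6]{KCZ}. They are
needed only for Theorem~\ref{th:main}.

\begin{definition}[\textbf{Domain-free information algebra}]
Such an algebra consists of a set $\Psi$ with a binary operation $\cdot$, a
join semilattice $Q$ with a ternary relation $\bot$, and operators
$\epsilon_x:\Psi\to\Psi$ for $x\in Q$, subject to the axioms below. A question
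$x$ is a \emph{support} of $\psi$ if $\epsilon_x(\psi)=\psi$.
\begin{enumerate}
\item \emph{Semigroup:} $(\Psi,\cdot)$ is an idempotent commutative semigroup
with null element $0$ and unit $1$.
\item \emph{Quasi-separoid:} $x\bot y\vert y$ always holds, and
$x\bot y\vert z$ implies $y\bot x\vert z$, $x\bot(y\vee z)\vert z$, and
$x\bot w\vert z$ for all $w\le y$.
\item \emph{Quantifier:} $\epsilon_x(0)=0$, $\epsilon_x(\psi)\cdot\psi=\psi$,
and $\epsilon_x(\epsilon_x(\phi)\cdot\psi)
=\epsilon_x(\phi)\cdot\epsilon_x(\psi)$.
\item \emph{Extraction:} if $(x\vee z)\bot(y\vee z)\vert z$ and $x$ is a
support of $\psi$, then
$\epsilon_{y\vee z}(\psi)=\epsilon_{y\vee z}(\epsilon_z(\psi))$.
\item \emph{Support:} each $\psi$ has a support, and every question above a
support of $\psi$ is again a support of $\psi$.
\end{enumerate}
\end{definition}

\begin{definition}[\textbf{Embedding}]
An \emph{embedding} of $(\Psi,Q)$ into $(\Psi',Q')$ is given by one-to-one
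maps $F:\Psi\to\Psi'$, $h:Q\to Q'$ and $\epsilon_x\mapsto\epsilon'_{h(x)}$
such that $F$ preserves combination, null element and unit, $h$ preserves
order, joins and $\bot$, and $F\circ\epsilon_x=\epsilon'_{h(x)}\circ F$ for
all $x\in Q$.
\end{definition}

\section{Set Algebras}\label{sec:set}

In the first three theorems, $x,y,z$ are arbitrary partitions of $\Om$. We
begin with subsets of $\Om$. For $S\subseteq\Om$ put
\[
\DD_S:=\LL^+\cup\{f\in\LL:\inf_Sf>0\}.
\]
This set is coherent if $S\ne\emptyset$, and equals $\LL$ otherwise.

\begin{theorem}\label{th:subsets}
The map $S\mapsto\DD_S$ is one-to-one, and for all $S,T\subseteq\Om$:
\begin{enumerate}
\item $\DD_S\cdot\DD_T=\DD_{S\cap T}$,
\item $\DD_\emptyset=\LL$ and $\DD_\Om=\LL^+$,
\item $\epsilon_x(\DD_S)=\DD_{\sigma_x(S)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The map is one-to-one because $1-2\cdot\ind_{\{\omega\}}\in\DD_S$ exactly when
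$\omega\notin S$. Item 2 is immediate.

For item 1, $\DD_S\cup\DD_T\subseteq\DD_{S\cap T}\in\Phi$ gives one inclusion.
For the other, let $\inf_{S\cap T}f>0$ and put
$g:=(1+\sup|f|)(\ind_S-\ind_T)$. The gamble $f+g$ equals $f$ on $S\cap T$ and
is at least $1$ on $S\setminus T$, so $f+g\in\DD_S$. Symmetrically
$f-g\in\DD_T$. Their average $f$ lies in $\DD_S\cdot\DD_T$.

For item 3, both sides contain $\LL^+$. If $f\notin\LL^+$, then also
$f_x\notin\LL^+$. By Lemma~\ref{le:formula}, $f\in\epsilon_x(\DD_S)$ then
means $\inf_Sf_x>0$, and by \eqref{eq:inf} this means
$f\in\DD_{\sigma_x(S)}$. \qed
\end{proof}

Next we pass from coherent sets to sets of atoms.

\begin{theorem}\label{th:atoms}
The map $\DD\mapsto\At(\DD)$ is one-to-one on $\Phi$, and for all
$\DD,\DD_1,\DD_2\in\Phi$:
\begin{enumerate}
\item $\At(\DD_1\cdot\DD_2)=\At(\DD_1)\cap\At(\DD_2)$,
\item $\At(\LL)=\emptyset$ and $\At(\LL^+)=\At(\Phi)$,
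\item $\At(\epsilon_x(\DD))=\hs_x(\At(\DD))$.
\end{enumerate}
\end{theorem}

\begin{proof}
The map is one-to-one by Corollary~\ref{co:atoms}. Item 1 follows from
\eqref{eq:closure}, and item 2 is immediate.

By \eqref{eq:closure}, the left side of item 3 is $\At(\DD\cap\LL_x)$. If
$M\equiv_xM'\supseteq\DD$, then
$\DD\cap\LL_x\subseteq M'\cap\LL_x\subseteq M$. Conversely, let the atom $M$
contain $\DD\cap\LL_x$. Then $0\notin\DD$, so $\DD$ is coherent. Put
$\KK:=M\cap\LL_x$. A gamble in $\DD\cap(-\KK)$ would be $x$-measurable, so it
would belong to $M$ together with its negative, which is impossible. By
Lemma~\ref{le:cone} some atom $M'$ contains $\DD\cup\KK$, and $M\equiv_xM'$ by
\eqref{eq:equiv}. \qed
\end{proof}

These two theorems let us compare questions about worlds with questions about
atoms.

\begin{theorem}\label{th:questions}
The following are equivalent:
\begin{enumerate}
\item[(a)] $x\bot y\vert z$;
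\item[(b)] $\hs_{y\vee z}\circ\hs_{x\vee z}=\hs_z$;
\item[(c)] $\At_x\bot\At_y\vert\At_z$.
\end{enumerate}
In particular, $x\le y$ if and only if $\At_x\le\At_y$.
\end{theorem}

\begin{proof}
Put $u:=x\vee z$ and $v:=y\vee z$.

(a)$\Rightarrow$(b). It suffices to compare the two sides on a singleton
$\{M\}=\At(M)$. Since $\LL_z\subseteq\LL_u\cap\LL_v$, we have
$\hs_v(\hs_u(\{M\}))\subseteq[M]_z$. Now let $M'\equiv_zM$ and
$f\in\epsilon_u(M)\cap\LL_v$. By \eqref{eq:inf} and \eqref{eq:ci},
$f_u=(f_v)_u=f_z$. So Lemma~\ref{le:formula} gives either $f\in\LL^+$ or
$f\ge f_z\in M\cap\LL_z\subseteq M'$. In both cases $f\in M'$. By
\eqref{eq:closure} and Theorem~\ref{th:atoms},
\[
M'\in\At(\epsilon_v(\epsilon_u(M)))=\hs_v(\hs_u(\{M\})).
\]

(b)$\Rightarrow$(c). If $M\equiv_zM'$, then (b) gives an atom $M''$ with
$M\equiv_uM''\equiv_vM'$. It lies in $[M]_x\cap[M']_y\cap[M]_z$, because
$\LL_x,\LL_z\subseteq\LL_u$ and $\LL_y\subseteq\LL_v$.

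(c)$\Rightarrow$(a). Put $J(S):=\At(\DD_S)$. By Theorems~\ref{th:subsets}
and~\ref{th:atoms}, $J$ preserves finite intersections, inclusions and
saturations, and $J(S)$ is empty exactly when $S$ is. Let
$\omega\equiv_z\omega'$ and choose
\[
M'\in J(\{\omega'\})\subseteq J([\omega]_z)=\hs_z(J(\{\omega\})).
\]
Then $M'\equiv_zM$ for some $M\in J(\{\omega\})$, and (c) gives
\[
\emptyset\ne[M]_x\cap[M']_y\cap[M]_z
\subseteq J\bigl([\omega]_x\cap[\omega']_y\cap[\omega]_z\bigr).
\]
So $[\omega]_x\cap[\omega']_y\cap[\omega]_z\ne\emptyset$.

The last assertion follows from the equivalence of (a) and (c) by
\eqref{eq:order}. \qed
\end{proof}

It remains to put these facts in the language of Section~\ref{sec:hom}. Let
$Q$ be any non-empty family of partitions of $\Om$ closed under $\vee$. Let
$P_Q(\Om)$, $\Phi_Q$ and $\At_Q(\Phi)$ consist, respectively, of the subsets
of $\Om$, the members of $\Phi$ and the sets of atoms that are fixed by
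$\sigma_x$, $\epsilon_x$ or $\hs_x$ for some $x\in Q$. In \cite{KCZ} every
member of $\Phi$ has a support, which says that $\Phi_Q=\Phi$. This holds, for
instance, when $Q$ contains the partition into singletons.

The questions of $\At_Q(\Phi)$ form the family $Q':=\{\At_x:x\in Q\}$. It is
ordered by refinement and carries the relation $\bot$ of
Definition~\ref{de:ci}.

\begin{theorem}[\textbf{Representation}]\label{th:main}
With joins in $Q'$ taken as least upper bounds within $Q'$, the systems
$P_Q(\Om)$, $\Phi_Q$ and $\At_Q(\Phi)$ are domain-free information algebras.
The maps $S\mapsto\DD_S$ and $x\mapsto x$ embed $P_Q(\Om)$ into $\Phi_Q$. The
maps $\DD\mapsto\At(\DD)$ and $x\mapsto\At_x$ embed $\Phi_Q$ into
$\At_Q(\Phi)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:questions}, $x\mapsto\At_x$ is an order isomorphism of $Q$
onto $Q'$. Hence $Q'$ has joins and the map preserves them. It also preserves
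and reflects $\bot$. The quasi-separoid rules for $Q$ can be read off
Definition~\ref{de:ci}, so they hold in $Q'$ too.

Consider $P_Q(\Om)$. A union of blocks of a partition is a union of blocks of
any finer one. This gives the support axiom, and also the semigroup axiom,
since sets with supports $x$ and $y$ intersect in a set with support
$x\vee y$. The first two quantifier laws are clear. In the third, both
$\sigma_x(\sigma_x(S)\cap T)$ and $\sigma_x(S)\cap\sigma_x(T)$ are the union
of the blocks that meet both $S$ and $T$. Under the hypotheses of the
extraction axiom, \eqref{eq:ci} gives
\[
\sigma_{y\vee z}(S)=\sigma_{y\vee z}(\sigma_{x\vee z}(S))
=\sigma_z(S)=\sigma_{y\vee z}(\sigma_z(S)).
\]
The same argument applies to $\At_Q(\Phi)$, with
Theorem~\ref{th:questions}(b) in place of \eqref{eq:ci}.

By Theorems~\ref{th:subsets} and~\ref{th:atoms}, the maps $S\mapsto\DD_S$ and
$\DD\mapsto\At(\DD)$ are one-to-one and commute with the operations. So they
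preserve and reflect supports. In particular $\Phi_Q$ is the preimage of
$\At_Q(\Phi)$, is closed under the operations, and inherits the axioms.
Finally, distinct partitions have distinct saturation operators and, by
Theorem~\ref{th:subsets}, distinct extraction operators. Hence the
correspondences $\sigma_x\mapsto\epsilon_x\mapsto\hs_x$ are well defined and
one-to-one. \qed
\end{proof}

The following example shows that the convention on joins cannot be dropped.

\begin{example}\label{ex:join}
Let $\Om=\{1,2,3\}$, $x=\{\{1,2\},\{3\}\}$ and $y=\{\{1,3\},\{2\}\}$. Let $M$
consist of the non-zero gambles for which the first non-zero entry of
$(f(1),f(2),f(3))$ is positive. Define $M'$ in the same way from
$(f(1),f(3),f(2))$. These lexicographic cones are coherent and contain $f$ or
$-f$ for each $f\ne0$, so they are atoms.

A gamble in $\LL_x$ or $\LL_y$ has the form $(a,a,b)$ or $(a,b,a)$. It belongs
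to $M$, and likewise to $M'$, exactly when $a>0$, or $a=0$ and $b>0$. Thus $M$
and $M'$ lie in the same block of the common refinement of $\At_x$ and
$\At_y$. But $\LL_{x\vee y}=\LL$ and $(0,1,-1)\in M\setminus M'$. So
$\At_{x\vee y}$ is strictly finer than that common refinement.
\end{example}

\section{Conclusions}

The two embeddings of \cite{KCZ} follow from the formula for extraction in
Lemma~\ref{le:formula} and the extension of cones in Lemma~\ref{le:cone}. That
coherent sets with a support form an information algebra, the starting point
of the earlier proof, becomes a consequence of the representation. The
partitions of atoms reproduce the order and the conditional independence of
questions exactly. Their joins need not be common refinements, because two
marginals of a maximal coherent set need not determine its joint marginal.

\end{document}
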